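# Sample Complexity Bounds on Testing, Estimation and Learning with Mixed Datasets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mixed dataset interleaves $K$ Markov chains and does not record which chain produced which sample. We show that, after a burn-in, the number of chains has almost no effect on the statistical value of such a dataset. Suppose the chains are equally weighted and mix within $\tau$ steps in separation distance. Take any test, classifier or bounded Hilbert-valued estimator that uses $N$ i.i.d. samples from the stationary mixture. Its error is matched, up to a constant factor and a negligible additive term, by a procedure that uses
$$O\big(\tau N\log(K\log N)\big)+\tau\,(2K)^{O(\log 2K)}$$
mixed samples. Order $\tau N$ is necessary for every testing problem with i.i.d. sample complexity $N\ge 2K$, and an additive term of order $\tau K$ is necessary for some problems. In contrast, every method that first extracts $N\gg K$ independent samples, such as blocking, needs order $\tau KN\log(N/K)$.

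## 1 Introduction

Most guarantees in statistical learning are proved for independent samples. For kernel methods, examples include the margin bounds for multiple kernel learning (MKL) of Cortes et al. [4], the sparse oracle inequalities of Koltchinskii and Yuan [7], and the fast rates of Steinwart and Scovel [15]. Data collected by a sensor network look different. Each sensor produces a correlated stream, and the streams are merged into one. Truong [16] modelled this by drawing every sample from a finite pool of Markov chains, and studied margin bounds for MKL as a first step in understanding how the structure of a dataset affects generalization. For $K$ equally weighted chains with mixing time $\tau$, the concentration parameter in that paper has order $K\tau$.

The standard way to carry an arbitrary i.i.d. guarantee over to dependent data is blocking, as in Yu [19], Mohri and Rostamizadeh [10], and Wolfer and Alquier [18]. The pool forgets its past only after every chain has moved, so blocking spends order $K\tau\log N$ observations on each independent sample. Other results need more structure. Bertail and Portier [3] treat empirical processes. Fort et al. [5] treat U-statistics, with constants that grow factorially in the order. De Bernardini et al. [2] compare the occupation measure of a chain with that of an i.i.d. sample when the transition density is nearly constant. Tu et al. [17] obtain i.i.d. rates for linear regression from many separately observed trajectories. Batu et al. [1] recover the chains from an interleaving on finite state spaces. For an empirical average, a variance calculation removes the factor $K$. That argument does not extend to a general algorithm, which may be ruined by a single dependent pair of inputs.

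In this work we ask how many independent samples a mixed dataset is worth when the task and the algorithm are arbitrary. For large $n$, the answer is $n/\tau$ up to a factor $\log(K\log n)$ (Theorem 7). The state space is arbitrary, the chains may overlap, and the origin of each sample is hidden. The result cannot be obtained by simulating independent data, because fewer than $n/(K\tau)$ independent samples can be extracted (Theorem 10).

Our estimator guesses which pairs are dependent and removes them using the signed measure of Shearer [14]. It then applies a jackknife of very high order, in the sense of Schucany et al. [13], to the number of time windows. The jackknife cancels exactly the effect of a wrong guess on the low-degree terms of the algorithm. The main new ingredient, Lemma 3, controls the high-degree terms uniformly over all guesses. Its proof compares two independent rearrangements of the data, in the spirit of second-moment arguments such as [11]. The final guess is selected by a rule of Goldenshluger–Lepski type [6]. We take the data model from [16] but use none of its results.

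## 2 Preliminaries

### 2.1 Problem settings

Let $\mathcal P$ be a pool of $K$ independent Markov chains on a Polish space $\mathcal Z$, with arbitrary initial distributions. We write $P$ for both a chain and its transition kernel. Two chains may have the same kernel. Chain $P$ has stationary distribution $\pi_P$ and weight $\mu_P\ge\mu_*>0$, where $\sum_P\mu_P=1$. Thus $K\le1/\mu_*$, and for equal weights we take $\mu_*=1/K$.

At each time, an *origin* $P$ is drawn from $\mu$, independently of everything else, and the next unread state of that chain is appended to the dataset. The learner sees the first $n$ entries but not their origins. The target distribution is
$$\pi:=\sum_{P\in\mathcal P}\mu_P\pi_P .$$
We assume that, for an integer $\tau\ge1$,
$$P^\tau(z,\cdot)\ge\tfrac12\pi_P\qquad\text{for all }z\in\mathcal Z,\ P\in\mathcal P. \tag{1}$$
Only $\tau$ and $\mu_*$ are known to the learner.

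A *statistic of order $N$* is a measurable map $T$ from $\mathcal Z^N$ to the unit ball of a separable real Hilbert space. Under $\pi^{\otimes N}$, define
$$\theta:=\mathbb E\,T,\qquad \operatorname{Var}(T):=\mathbb E\|T-\theta\|^2 .$$
Our aim is to estimate $\theta$ from the mixed dataset at least as accurately as $T$ does from independent samples.

In supervised learning, $\mathcal Z=\mathcal X\times\mathcal Y$. The generalization error of a classifier is $R(f):=\mathbb P_{(X,Y)\sim\pi}[Yf(X)\le0]$, and $R^*$ denotes the Bayes error.

### 2.2 Mathematical Backgrounds

Condition (1) says that the separation mixing time is at most $\tau$. For a finite reversible chain it holds with $\tau=4t_{\rm mix}$, where $t_{\rm mix}$ is the total variation mixing time at level $1/4$ [9, Lemma 19.3]. Attaching labels through a hidden Markov emission kernel preserves (1). Remark 9 covers general chains with finite $t_{\rm mix}$.

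Let $\Pi(z,\cdot):=\pi_P$. By (1), $P^\tau=\frac12\Pi+\frac12Q$ for a Markov kernel $Q$ that preserves $\pi_P$. Taking powers gives the Doeblin splitting
$$P^t=\big(1-2^{-\lfloor t/\tau\rfloor}\big)\Pi+2^{-\lfloor t/\tau\rfloor}Q_t, \tag{2}$$
where $Q_t$ is again a Markov kernel that preserves $\pi_P$.

#### 2.2.1 Difference operators and the Poisson expansion

For a bounded measurable function $f$ of finite multisets in $\mathcal Z$, and a probability measure $\nu$, put
$$\nabla_zf(S):=f(S\cup\{z\})-f(S),\qquad \nabla_\nu:=\int\nabla_z\,\nu(dz).$$
These operators commute and have norm at most $2$ for the supremum norm. All operator series below therefore converge absolutely.

Given $T$, let $F(S)$ be the average of $T$ over all ordered $N$-tuples of distinct entries of $S$. Set $F(S):=0$ if $|S|<N$. Let $M:=4N$, and let $\eta$ be a Poisson process with intensity $M\pi$. For an operator $\mathsf A$, define
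$$\langle \mathsf A\rangle:=\mathbb E\,(\mathsf AF)(\eta)=\big(e^{M\nabla_\pi}\mathsf AF\big)(\emptyset).$$
It follows that
$$(\mathsf AF)(\emptyset)=\langle \mathsf Ae^{-M\nabla_\pi}\rangle. \tag{3}$$
Define
$$F_k(z_1,\dots,z_k):=\langle\nabla_{z_1}\cdots\nabla_{z_k}\rangle,\qquad w_k:=\frac{M^k}{k!}\int\|F_k\|^2\,d\pi^{\otimes k}.$$
The Fock space identity [8, Theorem 1.1], applied to each coordinate, states that $\sum_{k\ge1}w_k=\mathbb E\|F(\eta)-\langle1\rangle\|^2$. Since $\mathbb P(|\eta|<N)\le e^{-N}$, Jensen's inequality gives
$$\sum_{k\ge1}w_k\le\operatorname{Var}(T)+e^{-N},\qquad\|\langle1\rangle-\theta\|\le e^{-N}. \tag{4}$$

### 2.3 Notations

We write $[n]=\{1,\dots,n\}$, $(m)_b=m(m-1)\cdots(m-b+1)$, $y^A=\prod_{i\in A}y_i$ and $\nu g=\int g\,d\nu$. The coefficient of $t^k$ in a power series is denoted by $[t^k]$. The letters $c,C$ denote positive absolute constants.

Fix integers $N,q\ge2$ and set
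$$D:=\Big\lceil\frac{C_0\ln N}{\mu_*}\Big\rceil,\qquad \Delta:=\lceil\ln D\rceil,\qquad \lambda:=\frac{D^{-1/q}}{128\Delta},\qquad L:=100\tau .$$
Let $J$ be the smallest even integer with $JD\ge C_1N/\lambda$. The absolute constant $C_1$ is fixed in Proposition 6, and $C_0$ is then taken sufficiently large. Up to Theorem 7(a) we assume $N\ge D^{3q}$. This implies
$$K\le D,\qquad q\le D,\qquad J\ge D^{3q-1}\ge D^5,\qquad JD\le N^2. \tag{5}$$

## 3 Main Results

We first bring the dataset into a convenient form. Cut the first $2JDL$ observations into $2J$ segments of length $DL$, and discard the odd-numbered segments. In each remaining segment, retain every $L$-th observation. This leaves $J$ *windows* $W_1,\dots,W_J$ of $D$ points each, indexed by $[JD]$. The following lemma is proved in Appendix A.

**Lemma 1.** *The retained observations are within total variation distance $N^{-40}$ of an array $(Z_i)_{i\in[JD]}$ with the following structure. There is a $\sigma$-field $\mathcal G$ that determines origins $P_i$ and a partition of each window into clusters. All points of a cluster have the same origin. Moreover:*

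*(a) The windows are i.i.d., and the $P_i$ are i.i.d. with law $\mu$.*

*(b) Given $\mathcal G$, different clusters are independent and $Z_i\sim\pi_{P_i}$.*

*(c) For every Hilbert-valued $g\in L^2(\pi)$,*
$$\mathbb E\Big\|\sum_{i\in W_j}\big(g(Z_i)-\pi g\big)\Big\|^2\le2D\,\pi\|g\|^2 .$$

*(d) There is an event $G\in\mathcal G$ with $\mathbb P(G^c)\le N^{-40}$ on which at most $J/D$ windows contain a cluster of more than $\Delta$ points, and on which, for every $P$,*
$$\sum_{\text{clusters }\Gamma\text{ of origin }P}|\Gamma|^2\le2JD\mu_P. \tag{6}$$

We work with this array until the proof of Theorem 7. The clusters are hidden, so the estimator has to consider every plausible dependence graph.

**Definition 2.** For $a\in\{1,2\}$, let $\mathcal R_a$ be the set of graphs on $[JD]$ such that every edge lies inside a window, and all degrees are at most $a\Delta$ outside at most $aJ/D$ *exceptional* windows. A set is *$R$-free* if it contains no edge of $R$. Put
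$$a_R(V):=\sum_{A\subseteq V,\ A\text{ is }R\text{-free}}(-1)^{|V\setminus A|}.$$
Let $R_\circ$ be the graph that joins two points when they lie in the same cluster.

On $G$ we have $R_\circ\in\mathcal R_1$. The union of two graphs in $\mathcal R_1$ belongs to $\mathcal R_2$. Clearly $|a_R(V)|\le2^{|V|}$. If some vertex of $V$ has no $R$-neighbour in $V$, then adding or removing that vertex pairs off the terms, so $a_R(V)=0$. Möbius inversion gives, for commuting variables $x_i$,
$$\sum_{A\subseteq I,\ A\text{ is }R\text{-free}}x^A=\sum_{V\subseteq I}a_R(V)\,x^V\prod_{i\in I\setminus V}(1+x_i). \tag{7}$$

A union bound over $\mathcal R_2$ would cost at least a constant factor per *point*. The next lemma shows that, under permutation symmetry, a constant factor per *window* is enough.

**Lemma 3.** *Let $I\subseteq[JD]$ be partitioned into at most $D^2$ types. Let $(H(V))_{V\subseteq I}$ be a Hilbert-valued random family whose joint law is invariant under type-preserving permutations of $I$. Then*
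$$\mathbb E\max_{R\in\mathcal R_2}\Big\|\sum_{V\subseteq I}a_R(V)H(V)\Big\|^2\le e^{7J}\sum_{V\subseteq I}\lambda^{-|V|}\,\mathbb E\|H(V)\|^2 .$$

*Proof.* Restrict all graphs and windows to $I$. Fix a realization of $H$. For a type-preserving permutation $\sigma$, let $R_\sigma\in\mathcal R_2$ maximize $\|\sum_Va_R(V)H(\sigma V)\|$, and put
$$b_\sigma(V):=\lambda^{|V|/2}a_{\sigma R_\sigma}(V).$$
Let $\sigma,\sigma'$ be uniform type-preserving permutations. The largest eigenvalue of a Gram matrix is at most its largest absolute row sum. Therefore
$$\mathbb E_\sigma\Big\|\sum_Vb_\sigma(V)\lambda^{-|V|/2}H(V)\Big\|^2\le\Big(\max_\sigma\mathbb E_{\sigma'}\sum_V|b_\sigma(V)b_{\sigma'}(V)|\Big)\sum_V\lambda^{-|V|}\|H(V)\|^2 .$$
By invariance, it suffices to bound the first factor on the right by $e^{7J}$.

Fix $\sigma$. Write $R=\sigma R_\sigma$, $R'=\sigma'R_{\sigma'}$ and $x=4\lambda$. We must bound the expectation of $\sum_Vx^{|V|}$, where $V$ ranges over the sets in which every vertex has both an $R$-neighbour and an $R'$-neighbour.

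Call a type *rare* if it has fewer than $J/D^2$ elements. Let $E$ consist of the vertices of rare types and the vertices in the permuted exceptional windows of $R$ and $R'$. Then $|E|\le5J$. Delete from each of $R,R'$ the edges in its exceptional windows, and let $R''$ be the union of what remains. It has maximum degree at most $4\Delta$.

Say that $U$ is *$\sigma$-paired* if no window contains exactly one point of $\sigma^{-1}U$. Split $V$ into the connected components of the graph that $R''$ induces on it. Each component $U$ is of one of three kinds:

1. $U$ meets $E$.
2. $|U|\ge q$.
3. $U$ avoids $E$ and $|U|<q$.

In the third case, both required neighbours of every vertex lie in $U$. Hence $U$ is both $\sigma$-paired and $\sigma'$-paired.

A given vertex lies in at most $(16\Delta)^v$ connected sets of size $v$. Indeed, there are at most $4^v$ rooted plane trees with $v$ vertices, and each has at most $(4\Delta)^v$ embeddings with a given root. Since $16\Delta x=D^{-1/q}/2$, the sum of $x^{|U|}$ over connected sets of the first two kinds is at most
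$$|E|\sum_{v\ge1}2^{-v}+JD\sum_{v\ge q}\big(D^{-1/q}/2\big)^v\le6J .$$
Consequently, for every $\sigma'$,
$$\sum_Vx^{|V|}\le e^{6J}\sum_{\mathcal U}\prod_{U\in\mathcal U}x^{|U|}\,\mathbf 1\{U\text{ is }\sigma'\text{-paired}\}. \tag{8}$$
Here $\mathcal U$ ranges over families of disjoint, nonempty, $\sigma$-paired sets of size less than $q$ that contain no vertex of rare type. This range does not depend on $\sigma'$.

Fix such a family. Since $(s)_j\ge(s/e)^j$ for $j\le s$, the law of $\sigma'^{-1}$ on $\bigcup\mathcal U$ is at most $e^{|\bigcup\mathcal U|}$ times the law that places each vertex independently and uniformly within its type. Under the latter law the sets $U$ are independent.

Place the $v$ vertices of one set $U$ in turn. If $U$ ends up paired, at least $v/2$ of them land in a window already used by $U$. Each such event has conditional probability at most $qD/(J/D^2)\le D^4/J\le1$. Thus
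$$\mathbb P\big(\text{every }U\in\mathcal U\text{ is }\sigma'\text{-paired}\big)\le\prod_{U\in\mathcal U}(2e)^{|U|}\big(D^4/J\big)^{|U|/2}.$$

A $\sigma$-paired set of size $v$ lies in at most $v/2$ permuted windows. So there are at most $J^{v/2}(2D)^v$ such sets. The powers of $J$ cancel, and the expectation of the sum over $\mathcal U$ in (8) is at most
$$\exp\Big(\sum_{v=2}^{q-1}(4exD^3)^v\Big)\le\exp\big(D^{3q-3}\big)\le e^J .$$
Here we used $4ex\le1/2$ and (5). ∎

We will apply Lemma 3 to the following family. Let $J/2\le m\le J$, let $\mathcal W$ be a union of $m$ windows, and put $p=M/(mD)$. Choose one representative uniformly and independently from each cluster in $\mathcal W$, and let $I$ be the set of representatives. If $i$ represents $\Gamma$, set $y_i=p|\Gamma|$. For $V\subseteq I$, define
$$H_k(V):=[t^k]\Big\langle\prod_{i\in V}(ty_i\nabla_{Z_i})\prod_{i\in I\setminus V}(1+ty_i\nabla_{Z_i})\;e^{-tM\nabla_\pi}\Big\rangle. \tag{9}$$
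The next estimate is proved in Appendix B.

**Lemma 4.** *For every $k\ge1$,*
$$\mathbb E\Big[\mathbf 1_G\sum_{V\subseteq I}\lambda^{-|V|}\|H_k(V)\|^2\Big]\le e^J\,(64p/\lambda)^k\,w_k .$$

We can now define the estimator.

**Definition 5.** For $J/2\le m\le J$, let
$$\alpha_m:=\prod_{\substack{J/2\le m'\le J\\ m'\ne m}}\frac m{m-m'} .$$
For $R\in\mathcal R_2$, let
$$\Theta(R):=\sum_{m=J/2}^J\alpha_m\binom Jm^{-1}\sum_{\mathcal W}\ \sum_{\substack{A\subseteq\mathcal W\\ A\text{ is }R\text{-free}}}\Big(\frac M{mD}\Big)^{|A|}\Big(\prod_{i\in A}\nabla_{Z_i}F\Big)(\emptyset),$$
where $\mathcal W$ ranges over the unions of $m$ windows. Let $\hat R$ minimize
$$\operatorname{osc}(R):=\max_{R'\in\mathcal R_1}\|\Theta(R\cup R')-\Theta(R)\|$$
over $R\in\mathcal R_1$, with ties broken in a fixed order. The estimator $\hat T$ is the projection of $\Theta(\hat R)$ onto the unit ball.

The estimator depends on the data only through the values of $T$ on tuples of observations. The $\alpha_m$ are the Lagrange weights for extrapolating from the nodes $1/m$ to $0$. Hence, for every polynomial $h$ of degree at most $J/2$,
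$$\sum_m\alpha_mh(1/m)=h(0),\qquad\text{and}\qquad\sum_m|\alpha_m|\le\frac{(2J)^{J/2}}{(J/2)!}\le(4e)^{J/2}. \tag{10}$$

The following proposition says that every graph containing the true one gives an accurate answer, even if it is chosen after seeing the data.

**Proposition 6.** *On $G$, let $\mathcal D:=\max\{\|\Theta(R)-\langle1\rangle\|:R\in\mathcal R_2,\ R\supseteq R_\circ\}$. If $C_1$ is sufficiently large, then*
$$\mathbb E[\mathbf 1_G\mathcal D^2]\le\frac1{1800}\sum_{k\ge1}w_k .$$

*Proof.* For each window, expand
$$\Big(\sum_{A\subseteq W_j,\ A\text{ is }R\text{-free}}s^{|A|}\prod_{i\in A}\nabla_{Z_i}\Big)e^{-sD\nabla_\pi}=\sum_{r\ge0}s^r\mathsf G_{j,r}.$$
All singletons are free, so
$$\mathsf G_{j,0}=1,\qquad\mathsf G_{j,1}=\sum_{i\in W_j}(\nabla_{Z_i}-\nabla_\pi),$$
whatever the graph $R$ is.

Edges lie inside windows, so the sum over $A$ in Definition 5 factorizes. By (3), $\Theta(R)=\langle1\rangle+\sum_{k\ge1}\Theta_k(R)$, where
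$$\Theta_k(R)=\sum_m\alpha_m\Big(\frac M{mD}\Big)^k\sum_{r_1+\dots+r_J=k}\frac{(m)_b}{(J)_b}\Big\langle\prod_j\mathsf G_{j,r_j}\Big\rangle,\qquad b:=|\{j:r_j>0\}| .$$
The ratio $(m)_b/(J)_b$ is the probability that $\mathcal W$ contains $b$ given windows.

*Degrees $k\le J/2$.* With $u=1/m$, we have
$$m^{-k}(m)_b=u^{k-b}\prod_{i<b}(1-iu).$$
This is a polynomial of degree at most $k$ whose value at $u=0$ is $\mathbf 1\{b=k\}$. By (10),
$$\Theta_k(R)=\frac{(M/D)^k}{(J)_k}\sum_{j_1<\dots<j_k}\langle\mathsf G_{j_1,1}\cdots\mathsf G_{j_k,1}\rangle ,$$
which does not depend on $R$. The summands are orthogonal, because the windows are independent and each $Z_i$ has law $\pi$. Applying Lemma 1(c) in each of the $k$ variables gives
$$\mathbb E\|\Theta_k\|^2\le\frac{(M/D)^{2k}}{(J)_k^2}\binom Jk(2D)^k\int\|F_k\|^2d\pi^{\otimes k}\le\Big(\frac{4M}{JD}\Big)^kw_k. \tag{11}$$

*Degrees $k>J/2$.* Fix $m$ and $\mathcal W$, and let $p=M/(mD)\le2M/(JD)$. Their contribution to $\Theta_k(R)$, before weighting and averaging, is
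$$[t^k]\Big\langle\sum_{A\subseteq\mathcal W,\ A\text{ is }R\text{-free}}\ \prod_{i\in A}(tp\nabla_{Z_i})\;e^{-tM\nabla_\pi}\Big\rangle. \tag{12}$$
If $R\supseteq R_\circ$, a free set $A$ meets each cluster at most once. The average of $y^A\mathbf 1\{A\subseteq I\}$ over the representatives is then $p^{|A|}$. By (7), expression (12) is the average of $\sum_{V\subseteq I}a_R(V)H_k(V)$ over the representatives.

Condition on $\mathcal G$ and $I$. The variables $Z_i$, $i\in I$, are independent with laws $\pi_{P_i}$. Define the type of $i$ to be its origin together with the size of its cluster. There are at most $KD\le D^2$ types, and the law of the family (9) is invariant under type-preserving permutations.

Jensen's inequality and Lemmas 3 and 4 now bound the second moment, on $G$, of the maximum of the norm of (12) by $e^{8J}(64p/\lambda)^kw_k$. By Minkowski's inequality and (10),
$$\mathbb E\Big[\mathbf 1_G\max_{R\in\mathcal R_2,\,R\supseteq R_\circ}\|\Theta_k(R)\|^2\Big]\le e^{11J}\Big(\frac{128M}{\lambda JD}\Big)^kw_k. \tag{13}$$

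Since $e^{11J}\le e^{22k}$ in this range, both (11) and (13) are at most $\rho^kw_k$, where $\rho:=512e^{22}/C_1$. The Minkowski and Cauchy–Schwarz inequalities give
$$\mathbb E[\mathbf 1_G\mathcal D^2]\le\Big(\sum_{k\ge1}\sqrt{\rho^kw_k}\Big)^2\le\frac\rho{1-\rho}\sum_{k\ge1}w_k .$$
It remains to choose $C_1$ so that $\rho\le1/1801$. ∎

This leads to our main result.

**Theorem 7.** *Let $T$ be any statistic of order $N\ge3$, and let $D=\lceil C_0\mu_*^{-1}\ln N\rceil$. Suppose that one of the following holds.*

*(a) For some integer $q\ge2$,*
$$N\ge D^{3q}\qquad\text{and}\qquad n\ge C\tau N\,D^{1/q}\ln D .$$

*(b) We have*
$$n\ge C\tau N\ln\Big(\frac{2\ln N}{\mu_*}\Big)+\tau\exp\Big(C\ln^2\frac2{\mu_*}\Big).$$

*Then there is a function $\hat T$ of $n$ mixed samples, depending only on $T$, $\tau$ and $\mu_*$, such that for every pool in Section 2.1,*
$$\mathbb E\|\hat T-\theta\|^2\le\frac{\operatorname{Var}(T)}{100}+N^{-10}. \tag{14}$$

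For equal weights, (b) is the bound in the abstract. Part (a) shows that a polynomial burn-in already reduces the factor $K$ of blocking to an arbitrarily small power of $K$, up to logarithms.

*Proof.* Assume (a). The estimator of Definition 5 uses $2JDL\le C\tau ND^{1/q}\ln D$ observations. On $G$ we have $R_\circ\in\mathcal R_1$, so
$$\operatorname{osc}(\hat R)\le\operatorname{osc}(R_\circ)\le2\mathcal D .$$
Therefore
$$\|\Theta(\hat R)-\langle1\rangle\|\le\|\Theta(\hat R)-\Theta(\hat R\cup R_\circ)\|+\|\Theta(\hat R\cup R_\circ)-\langle1\rangle\|\le3\mathcal D .$$
Projection onto the unit ball does not increase the distance to $\theta$, and $\|\hat T-\theta\|\le2$ always. Accounting for $G^c$ and for the approximation in Lemma 1, we get
$$\mathbb E\|\hat T-\theta\|^2\le18\,\mathbb E[\mathbf 1_G\mathcal D^2]+2e^{-2N}+8N^{-40}.$$
Now (14) follows from Proposition 6 and (4), because $N\ge D^6$ is large.

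For (b), take $q=\lceil\ln D\rceil$, so that $D^{1/q}\le e$. We have $\ln D\le C+\ln(1/\mu_*)+\ln\ln N$. Hence $N\ge D^{3q}$ for all
$$N\ge N_0:=\big\lceil\exp\big(C'\ln^2(2/\mu_*)\big)\big\rceil ,$$
where $C'$ is a large absolute constant. Part (a) applies to these $N$. If $N<N_0$, regard $T$ as a statistic of order $N_0$ that ignores its last arguments. ∎

The theorem turns guarantees for i.i.d. data into guarantees for mixed data.

**Corollary 8.** *Let $n$ and $N$ be as in Theorem 7. Every procedure below that uses $N$ i.i.d. samples has a counterpart that uses $n$ mixed samples, with the stated guarantee for every pool.*

*(i) For a classification algorithm with output $f_N$, the counterpart $\hat f_n$ satisfies*
$$\mathbb E R(\hat f_n)-R^*\le8\big(\mathbb ER(f_N)-R^*\big)+2N^{-10}.$$

*(ii) For regression with labels and predictions in $[-1,1]$, and $r(x):=\mathbb E_\pi[Y\mid X=x]$,*
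$$\mathbb E\|\hat f_n-r\|_{L^2(\pi)}^2\le2\,\mathbb E\|f_N-r\|_{L^2(\pi)}^2+2N^{-10}.$$

*(iii) For a test of a property of $\pi$ with error probability at most $1/3$, the counterpart has error probability at most $1/10$.*

*Proof.* For any deterministic target $\vartheta$, which may depend on $\pi$, (14) gives
$$\mathbb E\|\hat T-\vartheta\|^2\le2\,\mathbb E\|T-\vartheta\|^2+2N^{-10}. \tag{15}$$
For (ii), apply this to $T=f_N(x)$ and $\vartheta=r(x)$, and integrate over $x$. Definition 5 involves only finite sums and minima, so $\hat f_n$ is jointly measurable.

For (i), let $T\in\{\pm1\}$ be the sign of $f_N(x)$, let $\vartheta$ be the Bayes label at $x$, and let $\hat f_n(x)$ be the sign of $\hat T$. A wrong sign forces $|\hat T-\vartheta|\ge1$. So (15) gives
$$\mathbb P\big(\hat f_n(x)\ne\vartheta\big)\le8\,\mathbb P(T\ne\vartheta)+2N^{-10}.$$
Multiply by $|r(x)|$ and integrate.

For (iii), take $T\in\{0,1\}$ and threshold $\hat T$ at $1/2$. By Chebyshev's inequality, the error probability is at most $36(1/400+N^{-10})\le1/10$. ∎

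In particular, any bound on the expected excess risk over the Bayes predictor that is known for an MKL method carries over to mixed datasets. This includes fast rates obtained from sparsity or low noise. The assumptions of the i.i.d. result are needed only for the mixture $\pi$, and not for the individual chains.

**Remark 9.** Suppose that (1) is replaced by $t_{\rm mix}\le\tau$ for every chain, with no reversibility assumption. Then Theorem 7 and Corollary 8 hold with $\tau$ replaced by $C\tau\ln N$ and a larger constant in the burn-in term. Only Lemma 1 changes, as explained at the end of Appendix A.

We finish with lower bounds, which are proved in Appendix C.

**Theorem 10.** *Consider pools of $K$ equally weighted stationary chains that satisfy (1).*

*(i) Suppose a testing problem about $\pi$ can be solved with error probability $1/10$ from $n$ mixed samples, for all such pools. Then it can be solved with error probability $1/5$ from $K+\lceil10n/\tau\rceil$ i.i.d. samples.*

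*(ii) Let $\tau\ge2$, $N\ge400K$ and $n\le\frac1{16}\tau KN\log_2(N/K)$. On a sufficiently large finite state space, no randomized function of $n$ mixed samples is within total variation distance $1/2$ of $\pi^{\otimes N}$ for all such pools.*

*(iii) Let $\tau\ge C\ln(2K)$. There is a testing problem that can be solved with error probability $1/3$ from $C\sqrt K$ i.i.d. samples, but for which every test based on $n\le c\tau K$ mixed samples has worst-case error probability at least $0.45$.*

By (i), the leading term of Theorem 7(b) is optimal for every testing problem, up to its logarithmic factor. By (ii), no reduction to independent samples can avoid the factor $K$. By (iii), a burn-in that depends on $K$ is necessary.

**Remark 11.** Two gaps remain. We do not know whether the factor $\log(K\log N)$ is needed, and we locate the additive term only between $\tau K$ and $\tau(2K)^{O(\log 2K)}$. Also, Theorem 7 concerns sample size alone. The estimator takes exponential time, the constants are large, and the predictors in Corollary 8 need not belong to the hypothesis class of the original algorithm.

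## A Proof of Lemma 1

Since $1-2^{-1/\tau}\ge1/(2\tau)$, a variable $t$ distributed as $\mathrm{Bin}(s,\mu_P)$ or as $1+\mathrm{Bin}(s-1,\mu_P)$ satisfies
$$\mathbb E\,2^{-\lfloor t/\tau\rfloor}\le2\big(1-\mu_P(1-2^{-1/\tau})\big)^s\le2e^{-\mu_Ps/(2\tau)}. \tag{16}$$

Condition on all origins. Restart every chain from its stationary distribution at the beginning of every retained segment. If a chain was read $t$ times in the preceding discarded segment, then by (2) its restart changes the law by at most $2^{-\lfloor t/\tau\rfloor}$ in total variation. By (16) and (5), the total change is at most
$$2JKe^{-50\mu_*D}\le\tfrac12N^{-40}.$$
After these restarts the retained segments are i.i.d., which gives (a).

Consider two successive retained points of the same chain in one window, separated by $t$ steps of that chain. *Link* them with probability $2^{-\lfloor t/\tau\rfloor}$, independently of the other links. Draw the later point from $Q_t$ if they are linked, and from $\pi_P$ otherwise. By (2), this produces the correct law.

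Let the clusters be the maximal linked runs. Let $\mathcal G$ be generated by the links and by all origins, including those of unretained observations. Each cluster starts with a fresh draw from $\pi_P$, and the kernels $Q_t$ preserve $\pi_P$. This proves (b).

Now condition on the origins and links up to a retained point $i$ of origin $P$. For $i$ to be linked to the retained point $i+d$, that point must have origin $P$. Given this, the number of steps between them is $1+\mathrm{Bin}(dL-1,\mu_P)$. By (16), the probability that $i$ is linked to a later point is at most
$$\sum_{d\ge1}2\mu_Pe^{-\mu_PdL/(2\tau)}\le\frac{4\tau}L=\frac1{25}.$$
Let $f_i$ be the number of later points in the cluster of $i$. Iterating gives $\mathbb P(f_i\ge b\mid P_i)\le25^{-b}$. Since $|\Gamma|^2=\sum_{i\in\Gamma}(1+2f_i)$, within one window we have
$$\mathbb E\sum_{\Gamma\text{ of origin }P}|\Gamma|^2\le1.1\,D\mu_P. \tag{17}$$

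By the law of total variance, the left side of (c) is at most
$$\sum_P\mathbb E\Big[\sum_{\Gamma\text{ of origin }P}|\Gamma|^2\Big]\,\pi_P\|g-\pi_Pg\|^2+D\sum_P\mu_P\|\pi_Pg-\pi g\|^2 .$$
Together with (17), this proves (c).

For (d), the sum in (17) lies in $[0,D^2]$, and $0.9D\mu_P\ge1$. Hoeffding's inequality over the windows shows that (6) fails for some $P$ with probability at most $Ke^{-2J/D^4}$.

A given window contains a cluster of more than $\Delta$ points with probability at most $D\,25^{-\Delta}\le D^{-2}$. So more than $J/D$ windows do so with probability at most $e^{-J/(2D^2)}$. By (5), the two failure probabilities sum to at most $(D+1)e^{-D}\le N^{-40}$. ∎

*Modification for Remark 9.* Use $\tau'=\lceil C\tau\ln N\rceil$ in place of $\tau$. After $t$ steps, each chain is within total variation distance $2^{-\lfloor t/\tau\rfloor}$ of $\pi_P$, so the first restart argument is unchanged. Link two successive retained points of a chain exactly when fewer than $\tau'$ steps separate them, and restart the chain at every unlinked point. These extra restarts change the law by at most $JD\,2^{-\lfloor\tau'/\tau\rfloor}\le\frac12N^{-40}$. The link probability is at most $2^{-\lfloor t/\tau'\rfloor}$, so the remaining estimates apply as written.

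## B Proof of Lemma 4

Condition on $\mathcal G$ and $I$, and assume that $G$ holds. Let $n'=mD$, and let $n_P$ be the number of points of origin $P$ in $\mathcal W$. For $A\subseteq I$, write $A_P$ for its points of origin $P$. Put $\gamma:=64pM$. Since $JD\le2n'$ and $M=pn'$, (6) gives
$$\sum_{i\in I_P}y_i=pn_P,\qquad n_P\le4n'\mu_P,\qquad v_P:=\sum_{i\in I_P}y_i^2\le\frac{\gamma\mu_P}{16}. \tag{18}$$

We first estimate the part of (9) that involves only conditional means. For $A\subseteq I$, define an entire function of $\zeta\in\mathbb C^{\mathcal P}$ by
$$\Psi_A(\zeta):=\prod_{i\in I\setminus A}(1+y_i\zeta_{P_i})\,\exp\Big(-M\sum_P\mu_P\zeta_P\Big)=\sum_\beta\psi_{A,\beta}\,\zeta^\beta ,$$
where $\beta$ ranges over multi-indices. Let the $\zeta_P$ be independent circular complex Gaussians with $\mathbb E|\zeta_P|^2=1/(\gamma\mu_P)$. Monomials are orthogonal, so
$$\|\Psi_A\|^2:=\sum_\beta\frac{\beta!\,|\psi_{A,\beta}|^2}{\gamma^{|\beta|}\mu^\beta}=\mathbb E|\Psi_A(\zeta)|^2 .$$
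Set $d_P:=p(n_P-n'\mu_P)-\sum_{i\in A_P}y_i$. The inequality $|1+s|^2\le\exp(2\operatorname{Re}s+|s|^2)$ and (18) imply
$$|\Psi_A(\zeta)|^2\le\prod_P\exp\big(2|d_P||\zeta_P|+v_P|\zeta_P|^2\big)\le\prod_P\exp\Big(\frac{4d_P^2}{\gamma\mu_P}+\frac{\gamma\mu_P|\zeta_P|^2}2\Big).$$
We have $\mathbb E\exp(\gamma\mu_P|\zeta_P|^2/2)=2$. Also, by Cauchy–Schwarz, $d_P^2\le2p^2(n_P-n'\mu_P)^2+2|A_P|v_P$. Hence
$$\sum_P\frac{4d_P^2}{\gamma\mu_P}\le\frac18\sum_P\frac{(n_P-n'\mu_P)^2}{n'\mu_P}+\frac{|A|}2\le n'\,\mathrm{KL}(\hat\mu\,\|\,\mu)+\frac{|A|}2,$$
where $\hat\mu_P=n_P/n'$. The last step uses $s\ln s-s+1\ge(s-1)^2/8$ on $[0,4]$. We conclude that
$$\|\Psi_A\|^2\le2^{|A|}\,\Xi,\qquad\text{where }\ \Xi:=2^Ke^{n'\mathrm{KL}(\hat\mu\|\mu)}. \tag{19}$$

Next, for $i\notin V$, write the corresponding factor of (9) as
$$(1+ty_i\nabla_{\pi_{P_i}})+ty_i(\nabla_{Z_i}-\nabla_{\pi_{P_i}}).$$
Expanding, and using $\nabla_\pi=\sum_P\mu_P\nabla_{\pi_P}$, we obtain
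$$H_k(V)=\sum_{\substack{V\subseteq A\subseteq I\\|A|\le k}}y^A\int h_A\;d\Big(\bigotimes_{i\in V}\delta_{Z_i}\otimes\bigotimes_{i\in A\setminus V}(\delta_{Z_i}-\pi_{P_i})\Big), \tag{20}$$
where
$$h_A(z):=\sum_{|\beta|=k-|A|}\psi_{A,\beta}\int F_k(z,\cdot)\;d\bigotimes_P\pi_P^{\otimes\beta_P}.$$
Put $j=k-|A|$. The Cauchy–Schwarz and Jensen inequalities, followed by the multinomial theorem, give
$$\|h_A(z)\|^2\le\|\Psi_A\|^2\,\frac{\gamma^j}{j!}\int\|F_k(z,\cdot)\|^2d\pi^{\otimes j}. \tag{21}$$

For fixed $V$, the terms of (20) are orthogonal, and centering does not increase a second moment. So, conditionally,
$$\mathbb E\|H_k(V)\|^2\le\sum_{A\supseteq V,\ |A|\le k}(y^A)^2\int\|h_A\|^2\,d\bigotimes_{i\in A}\pi_{P_i}.$$
We now sum over $V$ with weights $\lambda^{-|V|}$. We have $\sum_{V\subseteq A}\lambda^{-|V|}=(1+1/\lambda)^{|A|}$. By (18), we also have $\sum_{i\in I}y_i^2\pi_{P_i}\le(\gamma/16)\pi$. Grouping the sets $A$ by their size $a$, and using (19) and (21), we find
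$$\begin{aligned}\sum_V\lambda^{-|V|}\mathbb E\|H_k(V)\|^2&\le\Xi\sum_{a=0}^k\frac{\big((1+1/\lambda)\gamma/8\big)^a\,\gamma^{k-a}}{a!\,(k-a)!}\int\|F_k\|^2d\pi^{\otimes k}\\&\le\Xi\,\frac{(\gamma/\lambda)^k}{k!}\int\|F_k\|^2d\pi^{\otimes k}=\Xi\,(64p/\lambda)^kw_k .\end{aligned}$$

Finally, remove the conditioning. The origins are i.i.d. The vector $\hat\mu$ takes at most $(n'+1)^K$ values, and each value has probability at most $e^{-n'\mathrm{KL}(\hat\mu\|\mu)}$. Thus $\mathbb E\,\Xi\le(2JD+2)^K\le e^J$ by (5). ∎

## C Proof of Theorem 10

**(i)** Given $\pi$, let every chain redraw its state from $\pi$ with probability $1/\tau$ and stay in place otherwise. This satisfies (1). The mixed dataset can be simulated from $K$ initial draws and one draw for each refresh. By Markov's inequality, there are more than $10n/\tau$ refreshes with probability at most $1/10$.

**(ii)** Let $m\to\infty$ with the other parameters fixed. Let $\iota$ be a uniformly random injection of $[K]\times[m]\times[m]$ into $\mathcal Z=[Km^3]$. Chain $P$ moves on the points $\iota(P,a,b)$. It redraws $b$ at every step and redraws $a$ with probability $1/\tau$. From any other state, define its transition law to be $\pi_P$. Then (1) holds, and $\pi$ is uniform on the image of $\iota$.

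Let $\mathcal E$ be the set of $N$-tuples in this image whose coordinates $(P,a)$ are all different. Then $\pi^{\otimes N}(\mathcal E)=1-o(1)$.

Up to total variation $o(1)$, the observations form a uniformly random sequence of distinct points, independent of the origins and of the times at which $a$ is redrawn. Any unobserved output point lies in the image of $\iota$ with probability $o(1)$. So, up to $o(1)$, an output in $\mathcal E$ must consist of the observations at $N$ distinct times that are independent of the origins and redraws.

Sort these times and group them into $\lfloor N/2\rfloor$ consecutive pairs. At least $N/5$ pairs have a gap of at most $g=4n/N$. Each such pair shares its coordinates $(P,a)$ with probability at least
$$\frac1K\Big(1-\frac1\tau\Big)\Big(1-\frac1{K\tau}\Big)^g\ge\frac1{2K}\,4^{-g/(K\tau)}\ge\frac1{2\sqrt{KN}} .$$
The events used here, a common origin and no redraw in between, concern disjoint time intervals and are independent. The output therefore lies in $\mathcal E$ with probability at most
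$$\exp\big(-\sqrt{N/K}/10\big)+o(1)\le e^{-2}+o(1).$$
Hence, for some $\iota$, its distance from $\pi^{\otimes N}$ exceeds $1/2$.

**(iii)** Let $t=\lfloor\tau/128\rfloor$, so that $t\ge6\ln(10K)$ when $C$ is large. For $\Sigma\subseteq[4K]$ with $|\Sigma|\ge2$, define a chain $Q_\Sigma$ on $\Sigma\times\{0,\dots,t\}$ as follows:

- From $(s,j)$ with $j<t$, it moves to $(s,j+1)$.
- From $(s,t)$, it stays with probability $1-1/t$. Otherwise it *jumps* to $(s',0)$, where $s'$ is uniform on $\Sigma\setminus\{s\}$.

In the stationary law $\pi_\Sigma$, the symbol is uniform on $\Sigma$ and independent of the clock. The clock has mass $1/2$ at $t$ and mass $1/(2t)$ at every other value. From states whose symbol is outside $\Sigma$, define the transition law to be $\pi_\Sigma$.

We check (1). Start anywhere in $\Sigma\times\{0,\dots,t\}$ and run $3t$ steps. With probability at least $(1-1/t)^{3t}\ge1/64$, the clock ends at $t$ after no jump. With probability at least $t\cdot\frac1t\cdot\frac1{64}$, it ends at $t$ after exactly one jump. Hence
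$$Q_\Sigma^{\,i}\big(\cdot,(s,t)\big)\ge\frac1{64|\Sigma|}\qquad\text{for all }s\in\Sigma,\ i\ge3t .$$
One further jump gives $Q_\Sigma^{4t}(\cdot,(s,j))\ge1/(64t|\Sigma|)$ for $j<t$. So $Q_\Sigma^{4t}\ge\pi_\Sigma/32$, and iterating $32$ times gives (1).

Under the null hypothesis, all chains use $\Sigma=[4K]$. Under the alternative, each chain uses its own independent, uniformly random two-element set. The symbol marginal of $\pi$ is uniform on $[4K]$ in the first case. In the second it is supported on at most $2K$ points, so it is at distance at least $1/2$ from uniform. These cases can be distinguished from $O(\sqrt K)$ i.i.d. samples [12].

Among its first $t$ states, a chain jumps at most once. After averaging over the two-element set, these states have the same law under both hypotheses. If $n\le Kt/2$, the Chernoff bound shows that some chain is read more than $t$ times with probability at most $Ke^{-t/6}\le1/10$. The two laws of the mixed dataset are therefore within total variation distance $1/10$, and every test has worst-case error probability at least $0.45$. ∎
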